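# On the trade-off between causality and accuracy in double-exponential methods for initial value problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weight matrix of the double-exponential (DE) Sinc-collocation method is nearly lower triangular. Yamamoto and Tanaka showed that this explains the fast convergence of the Gauss-Seidel type iteration, and remarked that the method owes its accuracy to a slight violation of causality. We determine how large this violation must be. We allow arbitrary weights with bounded absolute row sums, and integrands that are bounded and analytic in a strip of half-width $d$ after the DE transformation. On the standard DE grid with step size $h$, the smallest infinity-norm convergence factor compatible with the error $\exp(-\alpha\pi d/h)$, $0<\alpha<1$, is $h^{1/\alpha+o(1)}$. If the weights must be lower triangular, the smallest error on a DE grid with $2N+1$ points is $\exp(-(2+o(1))\sqrt{\pi dN})$. With $K$ freely chosen points it is $\exp(-(1+o(1))\sqrt{\pi dK\log K/\log\log K})$. All three rates come from one inequality, and we construct weights that attain them.

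**Keywords:** double-exponential transformation, Sinc indefinite integration, Gauss-Seidel iteration, causality, lower bound

## 1 Introduction

This paper concerns quadrature-based methods for the initial value problem
$$
\frac{\mathrm d\boldsymbol x}{\mathrm dt}=\boldsymbol f(t,\boldsymbol x)\quad(a\le t\le b),\qquad \boldsymbol x(a)=\boldsymbol x_a\in\mathbb R^n. \tag{1}
$$
Such a method replaces the integral of $\boldsymbol f$ from $a$ to the $i$th sample point by a sum $\sum_jw_{ij}\boldsymbol f_j$ over all the sample points. Stenger [2] took the weights from Sinc indefinite integration. Nurmuhammad et al. [3] and Okayama [4] combined these weights with the DE transformation, which gives almost exponential convergence. For a related method, Ogata [5] observed that a Gauss-Seidel type iteration solves the resulting equations very quickly.

Yamamoto and Tanaka [1] explained this observation for the DE Sinc weights. With $2N+1$ points and step size $h$, the weights on present and future points sum to $O(h\log N)$ in absolute value, and the convergence factor has a bound of the same order. In [1, Section 3.3] they argue informally that the method gains its accuracy by using future values, and that the weights on those values should nevertheless be small. This suggests a question: *how much weight must a method put on the future in order to reach a given accuracy?* The answer tells us whether other weights can accelerate the iteration, and what is lost if no iteration is allowed.

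We answer the question for weights with bounded absolute row sums, and for integrands that are bounded and analytic in the strip $|\operatorname{Im}s|<d$ after the DE transformation. Suppose that the error is at most $e^{-A}$ and the total future weight in each row is at most $e^{-B}$, where $0<B\le A\le\pi d/h$. We prove that
$$
B(2A-B)\le(2\pi d+o(1))\,\frac{\log(1/h)}{h}. \tag{2}
$$
The sample points need not be equispaced; $h$ may be their mean spacing in a fixed central interval (Theorem 1). Conversely, if (2) and $A\le\pi d/h$ hold with a fixed relative margin, we construct weights on the DE grid that meet both requirements, up to a factor $1/h$ in the error (Theorem 2). The case $B\ll A$ gives the best possible convergence factor in the infinity norm (Theorem 3). The case $B=A$ gives the best possible accuracy of lower triangular weights (Theorem 4).

The closest earlier results are the impossibility theorem of Platte, Trefethen and Kuijlaars [6], which rests on an estimate of Coppersmith and Rivlin [7], and its extension to other point distributions by Adcock, Platte and Shadrin [8]. They show that stable approximation from equispaced samples converges at best root-exponentially, so one expects such a barrier for causal weights on a uniform grid. These results do not give sharp constants, and they do not allow extra samples with small weights. Moreover, their barrier disappears for Chebyshev points, whereas ours holds for every choice of points. Prediction of band-limited functions from past samples is studied in [9, 10]. The lower bounds for quadrature in a strip in [11] depend only on the points, and so do not detect restrictions on the weights.

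Our proofs borrow three ideas. Moving the zeros of an extremal function onto the sample points is the device of [8, Theorem 3.1]. Expressing a causality constraint by a logarithmic integral is classical in control theory [12]. Our weights come from a Carleman-Goluzin-Krylov formula [13], as in Hardy space approximation on an arc [14].

Section 2 describes the class of methods. Section 3 proves the four theorems from two lemmas, whose proofs are given in Section 4. Section 5 concludes the paper.

We write $\|\cdot\|_\infty$ for the infinity norm of vectors and matrices. Absolute values of matrices and inequalities between them are taken entrywise. We put $y_+=\max\{y,0\}$ and $\Lambda=\log(1/h)$. The symbol $\mathbf 1_{j<i}$ is $1$ if $j<i$ and $0$ otherwise. The letter $C$ denotes positive constants that depend only on $a,b,d$, the Lipschitz constant $L$ and a fixed parameter $\delta$.

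## 2 DE methods with general weights

### 2.1 Indefinite integration formulas

Fix $0<d<\pi/2$ and let $\mathcal S_d=\{s\in\mathbb C:|\operatorname{Im}s|<d\}$. For functions analytic in $\mathcal S_d$, put
$$
\|u\|_d=\sup_{\mathcal S_d}|u(s)|,\qquad \|g\|_*=\sup_{\mathcal S_d}|g(s)|e^{|\operatorname{Re}s|}.
$$
The DE transformation is
$$
\varphi(s)=\frac{b-a}2\tanh\Big(\frac\pi2\sinh s\Big)+\frac{b+a}2 .
$$
Its derivative is even, positive and decreasing on $[0,\infty)$ [1, Lemma 6]. From the explicit form we also have $\|\varphi'\|_*<\infty$ and
$$
C^{-1}\exp(-2e^s)\le\varphi'(s),\ b-\varphi(s)\le C\exp(-e^s)\qquad(s\ge0). \tag{3}
$$

A *formula* consists of real sample points $s_1<\dots<s_K$ and a real $K\times K$ matrix $W=(w_{ij})$. Its *error* is
$$
\varepsilon=\max\Bigg\{b-\varphi(s_K),\ \max_i\sup_{\|u\|_d\le1}\Big|\int_{-\infty}^{s_i}u(s)\varphi'(s)\,\mathrm ds-\sum_jw_{ij}u(s_j)\Big|\Bigg\}.
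$$
The first entry requires the points to reach the end of the interval. Without it, placing all the points near $t=a$ would make the error arbitrarily small.

We write $W=D+E+F$, where $D$ is diagonal, $E$ is strictly lower triangular and $F$ is strictly upper triangular. Thus $\|F\|_\infty$ is the largest total weight that a row puts on the future. The formula is *causal* if $F=O$.

The *DE grid* consists of the points $jh$, which we index by $j=-N,\dots,N$. The Sinc weights on this grid are
$$
w_{ij}=h\varphi'(jh)\Big\{\frac12+\frac1\pi\operatorname{Si}(\pi(i-j))\Big\},
$$
where $\operatorname{Si}$ is the sine integral. We use the following standard estimate [2, Lemma 3.6.4]: for $0<h\le1$ and real $s$,
$$
\Big|\int_{-\infty}^sg-h\sum_{j\in\mathbb Z}\Big\{\frac12+\frac1\pi\operatorname{Si}\big(\pi(s/h-j)\big)\Big\}g(jh)\Big|\le C\|g\|_*e^{-\pi d/h}. \tag{4}
$$
By (3) and (4), the Sinc weights with $h=\log N/N$ have $\varepsilon=O(e^{-\pi d/h})$.

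### 2.2 The Gauss-Seidel type iteration

Put $t_j=\varphi(s_j)$. For any formula, the iteration of [1, 5] starts from $\widetilde{\boldsymbol x}_i^{(0)}=\boldsymbol x_a$ and computes
$$
\widetilde{\boldsymbol x}_i^{(\nu+1)}=\boldsymbol x_a+\sum_{j<i}w_{ij}\boldsymbol f(t_j,\widetilde{\boldsymbol x}_j^{(\nu+1)})+\sum_{j\ge i}w_{ij}\boldsymbol f(t_j,\widetilde{\boldsymbol x}_j^{(\nu)}).
$$
For a Lipschitz constant $L>0$, the convergence factor used in [1] is the infinity norm of
$$
M_{\rm GS}=(I-L|E|)^{-1}L(|D|+|F|).
$$
Since $(I-L|E|)^{-1}\ge I$, we have
$$
\|M_{\rm GS}\|_\infty\ge L\|F\|_\infty. \tag{5}
$$
The next lemma, a variant of [1, Theorem 1], shows how $\varepsilon$ and $M_{\rm GS}$ control the computed solution.

**Assumption 1.** On the set $a\le t\le b$, $\|\boldsymbol x-\boldsymbol x_a\|_\infty\le\rho$, the function $\boldsymbol f$ is continuous, bounded by $M<\rho/(b-a)$, and $L$-Lipschitz in $\boldsymbol x$, in the infinity norm. Each component of $\boldsymbol f(\varphi(s),\boldsymbol x(\varphi(s)))$ extends analytically to $\mathcal S_d$ with modulus at most $M'$.

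**Lemma 1.** *Under Assumption 1, if $\|W\|_\infty\le\rho/M$ and $\|M_{\rm GS}\|_\infty<1$, then*
$$
\max_i\|\widetilde{\boldsymbol x}_i^{(\nu)}-\boldsymbol x(t_i)\|_\infty\le\rho\|M_{\rm GS}\|_\infty^\nu+\frac{M'\|(I-L|E|)^{-1}\|_\infty}{1-\|M_{\rm GS}\|_\infty}\,\varepsilon .
$$

*Proof.* The solution stays within distance $\rho$ of $\boldsymbol x_a$. So do the iterates, by induction in the order of computation. Let $\boldsymbol z^{(\nu)}$ have the entries $\|\widetilde{\boldsymbol x}_i^{(\nu)}-\boldsymbol x(t_i)\|_\infty$. Subtracting the integral form of (1) from the iteration gives
$$
(I-L|E|)\boldsymbol z^{(\nu+1)}\le L(|D|+|F|)\boldsymbol z^{(\nu)}+M'\varepsilon\,(1,\dots,1)^\top .
$$
Multiply by the nonnegative matrix $(I-L|E|)^{-1}$ and iterate. ∎

The formulas that we construct will satisfy
$$
\|W\|_\infty\le b-a+o(1),\qquad\|(I-L|E|)^{-1}\|_\infty\le e^{L(b-a)}+o(1). \tag{6}
$$
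We verify this by the following criterion.

**Lemma 2.** *Suppose that a family of formulas satisfies $|w_{ij}|\le\omega_j\mathbf 1_{j<i}+v_{ij}$, where $\omega_j,v_{ij}\ge0$, $\sum_j\omega_j\le b-a+o(1)$ and $\|(v_{ij})\|_\infty=o(1)$. Then (6) holds.*

*Proof.* The first bound is immediate. Let $E_0=(\omega_j\mathbf 1_{j<i})$. The row sums $y_i$ of $(I-LE_0)^{-1}$ satisfy $y_1=1$ and $y_{i+1}=(1+L\omega_i)y_i$ (cf. [1, Lemma 3]). Hence $\|(I-LE_0)^{-1}\|_\infty\le\exp(L\sum_j\omega_j)$. If $V$ is the strictly lower triangular part of $(v_{ij})$, then $O\le(I-L|E|)^{-1}\le(I-LE_0-LV)^{-1}$. Expanding the last matrix in a Neumann series about $I-LE_0$ gives the second bound. ∎

## 3 Analysis of the trade-off between causality and accuracy

Let $0<\delta\le1/2$. We call $(A,B,h)$ *$\delta$-admissible* if
$$
0<h\le1,\qquad0<B\le A\le(1-\delta)\pi d/h.
$$
For such a triple we put
$$
\lambda=\frac{hB(2A-B)}{2\pi d}. \tag{7}
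$$
In this notation, (2) says that $\lambda\le(1+o(1))\Lambda$.

### 3.1 A necessary condition for arbitrary points and weights

We first need a function that is very large near the origin and bounded by $2$ a short distance to the right. The following lemma is proved in Section 4.1.

**Lemma 3.** *Let $(A,B,h)$ be $\delta$-admissible and let $\lambda$ be sufficiently large. There are an integer $0\le m\le C\lambda$ and an entire function $G$, real on $\mathbb R$, such that:*

1. *$|G|\le e^B$ and $|G'|\le\pi e^B$ on $\mathbb R$, and $|G(x)|\le e^A$ for $|\operatorname{Im}x|\le d/h$;*
2. *$G$ has a zero in $(k-1,k)$ for each $k=0,\dots,m$, and $|G|\le2$ on $[m+1,\infty)$;*
3. *$G\ge e^\lambda/(C\lambda^2)$ on $[0,1/3]$.*

**Theorem 1.** *For each $0<\delta\le1/2$ there is $h_0>0$ with the following property. Let $0<h<h_0$, $R\ge1$ and $0<B\le A\le\pi d/h$. Suppose that a formula has at most $1+2R/h$ sample points in $[-R,R]$ and satisfies*
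$$
\varepsilon\le e^{-A},\qquad\|F\|_\infty\le e^{-B},\qquad1+\|W\|_\infty\le\varphi'(R)\,h^{-\delta/4}. \tag{8}
$$
*Then $B(2A-B)\le(1+\delta)\,2\pi d\,\Lambda/h$.*

If $R$ is fixed and $\|W\|_\infty$ is bounded, the last condition in (8) holds for all small $h$.

*Proof.* Suppose that the conclusion fails. By decreasing $B$, we may assume that $B(2A-B)=(1+\delta)2\pi d\Lambda/h$. Throughout the proof $h$ is sufficiently small. In particular $A\ge h^{-1/2}$.

Put $h'=(1-\delta/4)h$. The triple $(A,B,h')$ is $\delta/4$-admissible, and its parameter $\lambda$ satisfies
$$
(1+\delta/2)\Lambda\le\lambda\le2\Lambda. \tag{9}
$$
Let $G$ and $m$ be given by Lemma 3 for this triple. We will adapt $G$ to the sample points and apply two consecutive rows of the formula to it.

*Step 1: there are no long gaps.* By (3) and (8),
$$
b-\varphi(R)\ge C^{-1}\varphi'(R)^2\ge C^{-1}h>e^{-A},
$$
so $s_K>R$. Suppose that an open subinterval of $[-R,R]$ with center $s_*$ and length $2\Lambda^{-1/4}$ contains no sample point. Applying the last row to $u(s)=\exp(-\Lambda^2(s-s_*)^2)$ gives
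$$
\frac{2\varphi'(R)}{e\Lambda}\le\|W\|_\infty e^{-\Lambda^{3/2}}+e^{-A+d^2\Lambda^2}.
$$
This contradicts (8) for small $h$. Hence every such subinterval contains a sample point.

*Step 2: choice of the rows.* Let $s_{j_1}$ and $s_{j_2}$ be the first and last points in $[-R,R]$. Step 1 and $j_2-j_1\le2R/h$ give
$$
s_{j_2}-s_{j_1}-(j_2-j_1)h'\ge\delta R/2-4\Lambda^{-1/4}\ge\delta/4.
$$
Let $i$ maximize $s_j-jh'$ over $j_1\le j\le j_2$. Then $s_i-s_{j_1}\ge\delta/4$, so $i>j_1$. Also, $s_i-s_{i-k}\ge kh'$ for $0\le k\le i-j_1$.

Define $x_k=(s_i-s_{i-k})/h'$ for $0\le k<i$, and $x_k=\infty$ for $k\ge i$. We have shown that $x_k\ge\min\{k,\delta/(4h')\}$, and Step 1 gives $x_1\le2\Lambda^{-1/4}/h'$. Since $m=O(\Lambda)$, it follows that
$$
x_k\ge\min\{k,m+1\},\qquad X:=\max\{m+1,x_1\}\le d/h'. \tag{10}
$$

*Step 3: moving the zeros.* Choose a zero $z_0\in(-1,0)$ of $G$. Let $z_1\le\dots\le z_l$ be all its zeros in $(0,X]$, with multiplicity. Then $l\ge m$, and these zeros exceed $1/3$. Moreover $z_k\le x_k$: for $1\le k\le m$ we have $z_k<k\le x_k$, and for $k>m$ we have $z_k\le X\le x_k$. Define the entire function
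$$
G^*(x)=G(x)\,\frac{x}{x-z_0}\prod_{k=1}^lp_k(x),
$$
where
$$
p_k(x)=\frac{1-x/x_k}{1-x/z_k}=\frac{z_k}{x_k}+\Big(1-\frac{z_k}{x_k}\Big)\frac{z_k}{z_k-x}.
$$
The second expression shows that $|p_k(x)|\le1$ whenever $|x-z_k|\ge z_k$. We need four properties of $G^*$.

(a) We have $|G^*(x_j)|\le2$ for every finite $x_j$, $j\ge0$. Indeed, the value is zero if $j\le l$. If $j>l$, then $x_j\ge m+1$ and all the rational factors lie in $[0,1]$.

(b) For $x<0$ we have $|G^*(x)|\le(1+\pi)e^B$. Here $|p_k(x)|\le1$, and
$$
\Big|\frac{xG(x)}{x-z_0}\Big|\le|G(x)|+|z_0|\Big|\frac{G(x)-G(z_0)}{x-z_0}\Big|\le e^B+\pi e^B .
$$

(c) For $|\operatorname{Im}x|\le d/h'$ we have $|G^*(x)|\le2e^A$. On the boundary lines, (10) gives $|p_k|\le1$ and $|x/(x-z_0)|\le2$. Since $G^*$ is bounded in the strip, the Phragmén-Lindelöf principle extends the bound to the interior.

(d) We have $G^*>0$ on $(0,x_1)$, because all the zeros of $G$ in this interval have been removed. On $[0,1/3]$ we have $p_k\ge1$, and hence $G^*(x)\ge xG(x)/(x+1)$.

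*Step 4: applying the formula.* Put $u(s)=G^*((s_i-s)/h')$. The points $s_j$ with $j>i$ lie in the future of both row $i-1$ and row $i$. For either row $i'$, properties (a)–(c) therefore give
$$
\Big|\int_{-\infty}^{s_{i'}}u\varphi'\Big|\le2e^A\varepsilon+(1+\pi)e^B\|F\|_\infty+2\|W\|_\infty\le7+2\|W\|_\infty .
$$
We subtract the two integrals and use (d) and Lemma 3 to obtain
$$
\frac{h'\varphi'(R)\,e^\lambda}{C\lambda^2}\le\int_{s_{i-1}}^{s_i}u\varphi'\le14+4\|W\|_\infty .
$$
By (8), this implies $e^\lambda\le C\lambda^2h^{-1-\delta/4}$, which contradicts (9). ∎

### 3.2 Weights that attain the bound

We construct the weights as a correction to the explicit Euler rule. The next lemma, proved in Section 4.2, supplies the correction. Its parameter $\tau$ allows the upper limit of integration to lie between two grid points.

**Lemma 4.** *Let $(A,B,h)$ be $\delta$-admissible and let $0\le\tau<1$. Put $\mathcal M=Ce^{(1+\delta)\lambda}$, with a suitable $C$ independent of $\tau$. There is a real sequence $(c_k)_{k\in\mathbb Z}$ such that*
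$$
\sum_k|c_k|\le\mathcal M,\qquad\sum_{k\le0}|c_k|\le\mathcal Me^{-B}, \tag{11}
$$
*and such that, for all $i\in\mathbb Z$ and all $g$ with $\|g\|_*<\infty$,*
$$
\Big|\int_{-\infty}^{(i-\tau)h}g-h\sum_{j\in\mathbb Z}(\mathbf 1_{j<i}+c_{i-j})g(jh)\Big|\le\mathcal Me^{-A}\|g\|_*. \tag{12}
$$
*If $B=A$, then $c_k=0$ for all $k\le0$.*

**Theorem 2.** *Fix $0<\delta\le1/2$ and let $h$ be sufficiently small. Suppose that $(A,B,h)$ is $\delta$-admissible, $e^{Nh}\ge A$, and*
$$
B(2A-B)\le(1-\delta)\,2\pi d\,\Lambda/h.
$$
*Then there is a formula on the DE grid that satisfies (6), uniformly as $h\to0$, and*
$$
\varepsilon\le h^{-1}e^{-A},\qquad\|D+F\|_\infty\le e^{-B},\qquad\|M_{\rm GS}\|_\infty\le e^{-B}.
$$
*If $B=A$, its matrix is strictly lower triangular.*

*Proof.* Apply Lemma 4 with $\tau=0$ and set
$$
w_{ij}=h\varphi'(jh)(\mathbf 1_{j<i}+c_{i-j}).
$$
Since $\lambda\le(1-\delta)\Lambda$, we have $h\mathcal M\le Ch^{\delta^2}$. The monotonicity of $\varphi'$ gives $\sum_jh\varphi'(jh)\le b-a+h\varphi'(0)$. Thus (6) follows from Lemma 2. By (11), $\|D+F\|_\infty\le Ch^{\delta^2}e^{-B}$. Together with (6), this gives both matrix bounds.

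Now apply (12) to $g=u\varphi'$, where $\|u\|_d\le1$. By (3), the omitted terms with $|j|>N$ contribute at most
$$
2(b-\varphi(Nh))+h\mathcal M\varphi'(Nh)\le Ce^{-A}.
$$
Hence $\varepsilon\le C(1+\mathcal M)e^{-A}\le h^{-1}e^{-A}$. ∎

### 3.3 The best convergence factor for a given accuracy

We now take the step size used in [1] and vary only the weights.

**Theorem 3.** *Fix $0<\alpha<1$ and $\bar w>b-a$, and let $h=\log N/N$. Among all formulas on the DE grid with $\|W\|_\infty\le\bar w$ and $\varepsilon\le\exp(-\alpha\pi d/h)$,*
$$
\inf\|M_{\rm GS}\|_\infty=h^{1/\alpha+o(1)}\qquad(N\to\infty).
$$
*The same holds for $\inf\|F\|_\infty$.*

*Proof.* Let $p>1/\alpha$, $A=\alpha\pi d/h$ and $B=p\Lambda$. Then
$$
B(2A-B)=(p\alpha+o(1))\,2\pi d\Lambda/h.
$$
Theorem 1 with $R=1$ and $\delta<p\alpha-1$ shows that $\|F\|_\infty>h^p$ for large $N$. By (5), $\|M_{\rm GS}\|_\infty>Lh^p$.

Conversely, let $0<p<1/\alpha$ and choose $\alpha<\alpha'<\min\{1,1/p\}$. Theorem 2 applies with $A=\alpha'\pi d/h$, $B=p\Lambda$ and a small $\delta$, because $e^{Nh}=N\ge A$ for large $N$. The resulting formula meets both constraints, and both norms are at most $h^p$. ∎

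For example, giving up half of the correct digits on a given grid reduces the attainable factor from about $h$ to about $h^2$. Letting $\alpha\to1$ shows that no choice of bounded weights with the accuracy of the Sinc weights improves the power of $h$ in the bound of [1].

**Remark 1.** The absolute values in $M_{\rm GS}$ do not affect this conclusion. For the equation $x'=Lx$, the exact iteration matrix is $T=(I-LE)^{-1}L(D+F)$. It satisfies
$$
\frac{L\|F\|_\infty}{1+L\bar w}\le\|T\|_\infty\le\|M_{\rm GS}\|_\infty,
$$
so Theorem 3 also holds for $\|T\|_\infty$. We make no claim about the spectral radius.

### 3.4 The best accuracy of causal formulas

**Theorem 4.** *Fix $\bar w>b-a$, and consider causal formulas with $\|W\|_\infty\le\bar w$.*

*(i) Over all DE grids with $2N+1$ points and any step size,*
$$
\inf\varepsilon=\exp\big(-(2+o(1))\sqrt{\pi dN}\big)\qquad(N\to\infty).
$$

*(ii) Over all sets of at most $K$ sample points,*
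$$
\inf\varepsilon=\exp\Bigg(-(1+o(1))\sqrt{\frac{\pi dK\log K}{\log\log K}}\Bigg)\qquad(K\to\infty).
$$

*Both rates are attained by strictly lower triangular matrices that satisfy (6).*

*Proof of (i).* Put $A=B=\beta\sqrt{\pi dN}$ with a fixed $\beta>0$. If $\varepsilon\le e^{-A}$ and $N$ is large, then (3) shows that the step size is at least $h_*=\log(A/3)/N$. We have $\log(1/h_*)/h_*\sim2N$. Theorem 1, with $h_*$ and $R=1$, gives $A^2\le(4+o(1))\pi dN$. This is impossible if $\beta>2$.

If $\beta<2$, Theorem 2 applies with $h=\log A/N$ and a small $\delta$. It gives $\varepsilon\le e^{-A+o(A)}$. ∎

*Proof of (ii).* Put $A=B=\beta(\pi dK\log K/\log\log K)^{1/2}$. For the lower bound, take
$$
R=\log\log K-\log\log\log K,\qquad h=2R/K.
$$
By (3), $\varphi'(R)=h^{o(1)}$. If $\varepsilon\le e^{-A}$, Theorem 1 gives $A^2\le(1+o(1))\pi dK\log K/\log\log K$. This is impossible if $\beta>1$.

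For the upper bound, let $\beta<1$ and choose $\delta\le1/2$ with $\beta^2<1-\delta$. Where $\varphi'$ is small, larger corrections $c_k$ are harmless, and so a coarser grid suffices. We exploit this with a partition of unity. Put
$$
v=\sqrt{\log\log A},\qquad\ell_0=\lceil\log\log A+v\rceil,\qquad\ell_1=\lceil\log A+v\rceil .
$$
Divide $[-\ell_1,\ell_1]$ into the central interval $[-\ell_0,\ell_0]$ and the outer intervals $\pm[\ell,\ell+1]$, $\ell_0\le\ell<\ell_1$. For an outer interval $J$, put $V_J=e^{\ell-v}$, so that $\log A\le V_J\le A$. Define
$$
\lambda_J=\begin{cases}2(1-\delta)\log A&(J\text{ central}),\\[2pt] \frac14\sqrt{V_J\log A}&(J\text{ outer}),\end{cases}\qquad h_J=\frac{2\pi d\lambda_J}{A^2},
$$
$$
\chi_J(s)=\frac{\sqrt A}{v\sqrt\pi}\int_Je^{-A(s-y)^2/v^2}\,\mathrm dy .
$$
Then $\|\chi_J\|_d\le e^{Ad^2/v^2}=e^{o(A)}$. On the real line, $\chi_J\ge0$ and $\sum_J\chi_J\le1$. The Gaussian tail bound gives $\chi_J\le e^{-A}$ at distance at least $v$ from $J$, and $1-\sum_J\chi_J\le e^{-A}$ on $[-\log A,\log A]$.

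As sample points we take, for every $J$, the points of $h_J\mathbb Z$ within distance $v$ of $J$. The sum of $1/\lambda_J$ over the outer intervals is $O(1/\log A)$. Hence the number of points is at most
$$
(1+o(1))\frac{A^2\log\log A}{2\pi d(1-\delta)\log A}+O\Big(\frac{vA^2}{\log A}\Big)=\Big(\frac{\beta^2}{1-\delta}+o(1)\Big)K\le K .
$$

To define the row belonging to a sample point $s$, write $s=(i-\tau)h_J$ with $0\le\tau<1$, separately for each $J$. Apply Lemma 4 to $g=u\varphi'\chi_J$ with the triple $(A,A,h_J)$, which is $\delta$-admissible for large $A$. Delete the terms at distance more than $v$ from $J$, and sum over $J$. Only points to the left of $s$ receive a nonzero weight.

There are $O(\log A)$ intervals, and $\mathcal M_J=Ce^{(1+\delta)\lambda_J}=e^{o(A)}$ uniformly in $J$. The errors (12) and the deleted terms therefore total at most $e^{-A+o(A)}$. By (3), both $\int\varphi'(1-\sum_J\chi_J)$ and the distance from the last point $\varphi(s)$ to $b$ are $O(e^{-A})$. Thus $\varepsilon\le e^{-A+o(A)}$.

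It remains to check the hypotheses of Lemma 2. For the central interval, the Euler weights sum to at most $b-a+o(1)$. Its corrections have absolute row sums at most $Ch_J\mathcal M_J\le CA^{-2\delta^2}\log A$. At the points used for an outer interval, $\varphi'\le Ce^{-V_J}$, while $\mathcal M_J\le Ce^{V_J/2}$. All the outer intervals together thus contribute at most $Cv\sum_Je^{-V_J/2}=o(1)$, both to the Euler weights and to the corrections. Hence (6) holds. ∎

By Lemma 1, these rates carry over to the nonlinear problem (1) under Assumption 1. A single sweep suffices, since $M_{\rm GS}=O$.

**Remark 2.** We can compare the numbers of evaluations of $\boldsymbol f$ that guarantee the error $e^{-A}$. For the Sinc weights with $h=\log N/N$, estimate (4) and the bound of [1] call for $N\sim A\log A/(\pi d)$ and about $A/\log A$ sweeps. The total is $(2+o(1))A^2/(\pi d)$. The formula of Theorem 4 (i) needs asymptotically a quarter of this number, and that of Theorem 4 (ii) needs $O(A^2\log\log A/\log A)$. This comparison is between guaranteed counts, and it ignores the cost of computing the weights and the weighted sums.

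### 3.5 Intuitive explanation for the trade-off

The following picture is not used in the proofs. On a uniform grid, a causal correction is a power series in $\zeta=e^{\mathrm i\theta}$, where $\theta/h$ is the frequency. The correction required for exact integration involves $1/\log\zeta$, which has a branch cut in the unit disk. Because of this cut, the difference between the two cannot have a very small geometric mean on the circle.

Bounded weights allow the difference to be as large as $1/h$. At low frequencies it must be smaller by a factor of about $e^{-\psi(\theta)}$, where
$$
\psi(\theta)=\min\{B,\ (A-d|\theta|/h)_+\}. \tag{13}
$$
The term $d|\theta|/h$ reflects the decay of the Fourier transform of the integrand. The cap $B$ appears because the future weights can remove a remainder of size $e^{-B}$. The graph of $\psi$ is a trapezoid whose mean over the circle is $\lambda$. Balancing the logarithms gives $\lambda\approx\log(1/h)$.

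## 4 Proofs of Lemmas 3 and 4

Let $\psi$ be given by (13) on $[-\pi,\pi]$, and put
$$
\theta_0=Ah/d\le(1-\delta)\pi,\qquad\theta_1=(A-B)h/d.
$$
Then $\psi=B$ for $|\theta|\le\theta_1$ and $\psi=0$ for $|\theta|\ge\theta_0$. Its mean is $B(\theta_0+\theta_1)/(2\pi)=\lambda$. Powers and logarithms below take their principal values.

### 4.1 Proof of Lemma 3

Define
$$
H(\zeta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+\zeta}{e^{\mathrm i\theta}-\zeta}\,\psi(\theta)\,\mathrm d\theta\qquad(|\zeta|<1).
$$
Since $\psi$ is Lipschitz, $H$ extends continuously to the closed disk. We have $\operatorname{Re}H(e^{\mathrm i\theta})=\psi(\theta)$, $H(0)=\lambda$ and $H(\bar\zeta)=\overline{H(\zeta)}$. Put
$$
G(x)=-\frac1{2\pi}\int_{-\theta_0}^{\theta_0}e^{H(e^{\mathrm i\theta})}e^{\mathrm i\theta(x+3/2)}\,\mathrm d\theta .
$$
This function is entire and is real on $\mathbb R$. Property 1 follows because $\psi\le B$ and $\psi(\theta)+d|\theta|/h\le A$ on the interval of integration.

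Let $x\ge-1$. Extending the integral to $[-\pi,\pi]$ changes $G(x)$ by at most $1$, since the integrand has modulus one on the added part. The extended expression is
$$
-\frac1{2\pi\mathrm i}\int_{|\zeta|=1}\zeta^{x+1/2}e^{H(\zeta)}\,\mathrm d\zeta .
$$
Collapsing the contour onto the two sides of $[-1,0]$, we obtain
$$
|G(x)-q(x)\cos\pi x|\le1,\qquad q(x)=\frac1\pi\int_0^1y^{x+1/2}e^{H(-y)}\,\mathrm dy. \tag{14}
$$
The function $q$ is positive and decreasing.

Harnack's inequality gives $H(-y)\ge\lambda(1-y)/(1+y)\ge\lambda(1-2y)$. Restricting the integral to $y\le1/\lambda$, we find
$$
q(1/2)\ge\frac{e^{\lambda-2}}{2\pi\lambda^2},
$$
which exceeds $4$ for large $\lambda$. By (14), $G\ge q(1/2)/4$ on $[0,1/3]$. This is property 3.

The arc $|\theta|\le\theta_0$ has distance at least $\sin\pi\delta$ from the negative real axis. The Poisson integral therefore gives $H(-y)\le C_1\lambda(1-y)$, where $C_1=2/\sin^2\pi\delta$. Since $y^x\le e^{-x(1-y)}$ for $x\ge0$, we have $q(x)\le1/\pi$ for $x\ge C_1\lambda$.

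Let $m$ be the largest integer with $q(m)>1$. Then $0\le m\le C_1\lambda$. By (14), $G(k)$ has the sign $(-1)^k$ for $k=-1,\dots,m$, and $|G|\le2$ on $[m+1,\infty)$. This is property 2. ∎

### 4.2 Proof of Lemma 4

*Step 1: the Sinc correction.* Let
$$
r(\zeta)=-\frac{\zeta^\tau}{\log\zeta}-\frac\zeta{1-\zeta}.
$$
The singularity at $1$ is removable, so $r$ is analytic off $(-\infty,0]$. For $|\theta|<\pi$,
$$
r(e^{\mathrm i\theta})=\frac{\mathrm ie^{\mathrm i\tau\theta}}\theta+\frac12-\frac{\mathrm i}2\cot\frac\theta2 .
$$
This function and its derivative are bounded uniformly in $\tau$. Integrating term by term with principal values shows that its Fourier coefficients are
$$
r_k=\frac12+\frac1\pi\operatorname{Si}(\pi(k-\tau))-\mathbf 1_{0<k}. \tag{15}
$$
Thus the choice $c_k=r_k$ would reproduce the Sinc formula (4).

We have $r(\zeta)\to0$ at the origin and $r(\zeta)/\zeta\to0$ at infinity. Cauchy's formula for $r(\zeta)/\zeta$ on a keyhole contour gives
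$$
r(\zeta)=\zeta\int_0^\infty\frac{\mu(y)\,\mathrm dy}{y(y+\zeta)},\qquad\mu(y)=\frac{y^\tau\big(\pi\cos\pi\tau-\sin(\pi\tau)\log y\big)}{\pi(\pi^2+\log^2y)}. \tag{16}
$$
For $y=e^{-t}\le1$ we have $|\mu(y)|\le e^{-\tau t}(1+\tau t)/(\pi^2+t^2)\le1/(\pi^2+t^2)$. For $y\ge1$ we have $|\mu(y)|\le Cy$. Hence, uniformly in $\tau$,
$$
\int_0^\infty\frac{|\mu(y)|\,\mathrm dy}{y(1+y)^2}\le C. \tag{17}
$$

*Step 2: smoothing the trapezoid.* Put
$$
\kappa=\delta/16,\qquad\gamma=1-\kappa^2\theta_0,\qquad\psi_*(\theta)=\psi\big((|\theta|-2\kappa\theta_0)_+\big).
$$
The support of $\psi_*$ is the interval $|\theta|\le(1+2\kappa)\theta_0$, which lies in $|\theta|\le(1-\delta/2)\pi$. Its mean is at most $(1+4\kappa)\lambda$. Define
$$
\widetilde H(\zeta)=\frac1{2\pi(1-2\kappa)}\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+\gamma\zeta}{e^{\mathrm i\theta}-\gamma\zeta}\,\psi_*(\theta)\,\mathrm d\theta .
$$
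This function is analytic for $|\zeta|<1/\gamma$ and near the negative real axis, where it is real. We claim that
$$
\operatorname{Re}\widetilde H(e^{\mathrm i\theta})\ge\psi\big((|\theta|-\kappa\theta_0)_+\big), \tag{18}
$$
$$
\widetilde H(-y)\le\widetilde H(0)\le(1+\delta/2)\lambda\qquad(y\ge0), \tag{19}
$$
$$
|1-\zeta|^2|\widetilde H'(\zeta)|\le C\lambda\quad(|\zeta|=1),\qquad|\widetilde H'(-y)|+|\widetilde H''(-y)|\le C\lambda\quad(y\ge0). \tag{20}
$$

For (18), note that the normalized Poisson kernel of radius $\gamma$ is at most $\pi(1-\gamma)/(4\gamma\theta^2)$. Its mass outside $|\theta|\le\kappa\theta_0$ is thus at most $\pi\kappa/(2\gamma)\le2\kappa$. The claim follows because $\psi_*$ is nonnegative and nonincreasing in $|\theta|$.

For (19), the real part of the kernel at $-y$ is $(1-\gamma^2y^2)/|e^{\mathrm i\theta}+\gamma y|^2$. If $\gamma y\ge1$, it is nonpositive. If $\gamma y<1$, it has mean one and is nondecreasing in $|\theta|$, so Chebyshev's integral inequality gives $\widetilde H(-y)\le\widetilde H(0)$. The second inequality follows from $(1+4\kappa)/(1-2\kappa)\le1+\delta/2$.

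For (20), we differentiate under the integral sign. If $|\zeta|=1$ and $\theta$ is in the support of $\psi_*$, then $|e^{\mathrm i\theta}-\gamma\zeta|\ge1-\gamma=\kappa^2\theta_0$ and $|1-e^{\mathrm i\theta}|\le2\theta_0$. Hence $|1-\zeta|\le C|e^{\mathrm i\theta}-\gamma\zeta|$, which gives the first bound. The second follows from $|e^{\mathrm i\theta}+\gamma y|\ge\sin(\pi\delta/2)$.

*Step 3: a causal part and a remainder.* Put $\Omega(\zeta)=(1-\zeta)^2e^{-\widetilde H(\zeta)}$ and
$$
\phi(y)=\frac{\mu(y)}{y\,\Omega(-y)},\qquad\Gamma(\zeta)=\int_0^\infty\frac{\phi(y)}{y+\zeta}\,\mathrm dy,\qquad Q(\zeta)=\zeta\,\Omega(\zeta)\Gamma(\zeta).
$$
By (16), $r=P+Q$, where
$$
P(\zeta)=\zeta\int_0^\infty\frac{\mu(y)}y\cdot\frac{1-\Omega(\zeta)/\Omega(-y)}{y+\zeta}\,\mathrm dy .
$$
The singularity of the integrand at $\zeta=-y$ is removable. On compact subsets of $|\zeta|<1/\gamma$, the integrand is bounded by a multiple of $|\mu(y)|/(y(1+y))$, which is integrable because $\tau<1$. Thus $P$ is analytic in this disk and $P(0)=0$. Its Fourier series on the unit circle contains only positive powers.

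We next estimate $\Gamma$ for $|\zeta|=1$, $\zeta\ne-1$, using $|y+\zeta|\ge|y-1|$. By (17) and (19), the range $|y-1|\ge1/2$ contributes at most $Ce^{\widetilde H(0)}$ to $|\Gamma|+|\Gamma'|$.

On $[1/2,3/2]$, (19) and (20) bound $\phi$ and its first two derivatives by $C(1+\lambda)^2e^{\widetilde H(0)}$. We write $\phi$ as its linear Taylor polynomial at $1$ plus a quadratic remainder. The remainder is controlled by $|y+\zeta|\ge|y-1|$. The polynomial leads to the integrals
$$
\int_{1/2}^{3/2}(y-1)^j(y+\zeta)^{-k}\,\mathrm dy\qquad(j=0,1;\ k=1,2),
$$
which are uniformly bounded by direct evaluation. Therefore $|\Gamma|+|\Gamma'|\le C(1+\lambda)^2e^{\widetilde H(0)}$.

Put $\mathcal M_0=e^{(1+\delta)\lambda}$. By (19), $(1+\lambda)^3e^{\widetilde H(0)}\le C\mathcal M_0$. Using the first bound in (20), we obtain, for $|\theta|<\pi$,
$$
|Q(e^{\mathrm i\theta})|\le C\mathcal M_0\,\theta^2e^{-\operatorname{Re}\widetilde H(e^{\mathrm i\theta})},\qquad\Big|\frac{\mathrm d}{\mathrm d\theta}Q(e^{\mathrm i\theta})\Big|\le C\mathcal M_0\,e^{-\operatorname{Re}\widetilde H(e^{\mathrm i\theta})}. \tag{21}
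$$

*Step 4: the coefficients.* If $B=A$, put $\chi=0$. Otherwise, let $\chi$ equal $1$ for $|\theta|\le\theta_1$, vanish for $|\theta|\ge\theta_1+\kappa\theta_0$, and be linear in between. Define $c_k$ by
$$
\sum_kc_ke^{\mathrm ik\theta}=P(e^{\mathrm i\theta})+\chi(\theta)Q(e^{\mathrm i\theta}).
$$
The coefficients are real by conjugate symmetry. If $B=A$, they vanish for $k\le0$.

For a periodic Lipschitz function $f$, the Cauchy-Schwarz inequality and Parseval's identity give
$$
\sum_k|\hat f_k|\le\|f\|_{L^\infty}+2\|f'\|_{L^\infty}.
$$
For $P=r-Q$, the right-hand side is at most $C\mathcal M_0$, by Step 1, (18) and (21). The function $\chi Q$ is supported inside $(-\pi,\pi)$. On its support, $\operatorname{Re}\widetilde H\ge B$ by (18), and $\theta^2|\chi'|\le C$. For $\chi Q$, the right-hand side is therefore at most $C\mathcal M_0e^{-B}$. This proves (11).

*Step 5: the error.* By (15), the Sinc sum in (4) at $s=(i-\tau)h$ differs from the sum in (12) by
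$$
\frac1{2\pi}\int_{-\pi}^\pi(1-\chi(\theta))\,Q(e^{\mathrm i\theta})\,\tilde g(\theta)\,\mathrm d\theta,\qquad\tilde g(\theta)=h\sum_kg((i-k)h)e^{-\mathrm ik\theta}. \tag{22}
$$
Shifting the contour shows that the Fourier transform of $g$ is bounded by $2\|g\|_*e^{-d|\xi|}$. Poisson's summation formula then gives $|\tilde g(\theta)|\le C\|g\|_*e^{-d|\theta|/h}$ for $|\theta|\le\pi$.

The integrand in (22) vanishes for $|\theta|<\theta_1$. For $|\theta|\ge\theta_1$, (18) gives $\operatorname{Re}\widetilde H\ge\psi(\theta)\ge A-d|\theta|/h$. By (21), the modulus of (22) is at most $C\mathcal M_0e^{-A}\|g\|_*$. Together with (4) and $A\le\pi d/h$, this proves (12). ∎

## 5 Conclusion

We determined the asymptotic trade-off between accuracy and the weight on future sample points, for indefinite integration formulas with bounded absolute row sums and integrands analytic in a strip after the DE transformation. In this class, the violation of causality noted by Yamamoto and Tanaka is necessary for almost exponential accuracy, wherever the points are placed. On their grid, retaining a fraction $\alpha$ of the correct digits allows the infinity-norm convergence factor $h^{1/\alpha+o(1)}$, and this exponent is optimal.

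The results are asymptotic, and we have not tested the new weights numerically. Their performance for moderate $N$ remains to be studied. So does the smallest actual error after a fixed number $\nu\ge2$ of sweeps, which may lie below the bound of Lemma 1.
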